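# Running Time of Unbounded Best-First Game Algorithms: Conditional Lower Bounds and a Near-Linear Bound on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study how much time unbounded best-first minimax and descent, both with completion, need for their search. On a game with $N$ states and bounded branching, their completeness proof gives time $O(N^2)$. We prove that no implementation achieves $O(N^{2-\varepsilon})$, unless $T$ iterations of an arbitrary Boolean circuit of size $m$ can be computed in time $T^{1-\delta}m^{O(1)}$ for some $\delta>0$. We then turn to the generalizations to a fixed number $n$ of players. On trees of bounded branching, we implement them unconditionally in time $N\log^{O(1)}N$. If a single state has several parents, the exponent is at least $2-1/n$, unless satisfiability of branching programs can be decided exponentially faster than by exhaustive search.

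## 1 Introduction

Unbounded Best-First Minimax (UBFM) [9, 2] searches a game by repeatedly extending the line of play that currently looks best. Descent [2] follows this line further, until it reaches a resolved state. Cohen-Solal [3] proved that both algorithms are complete when they use the completion technique: on a game with $N$ states, they resolve the root within $2N$ iterations. The same holds for two multiplayer generalizations of each algorithm [3], and for a wider class of two-player algorithms [4].

Each iteration starts from the root, and the depth is not bounded. With bounded branching, these results therefore give time $O(Nh)$ on a game of height $h$, which can be quadratic. Successive iterations often follow almost the same line, so one may hope that a data structure would perform the same search much faster.

We give strong evidence that it cannot (Section 2). In a two-player zero-sum game, the stored values can be made to evaluate a circuit with $\Theta(h)$ gates in one iteration. The search can also clear this circuit and feed its outputs back to its inputs. Consequently, for $h=N^\alpha$, any polynomial improvement on $O(Nh)$ would speed up the iteration of all Boolean circuits (Theorem 7).

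We then show that transpositions are responsible for this cost (Section 3). On trees, with bounded branching and a fixed number $n$ of players, all six algorithms of [3] can be run in time $N\log^{O(1)}N$ whatever the height (Theorem 11). If just one state has several parents, an exponent below $2-1/n$ for the multiplayer algorithms would give exponentially faster satisfiability algorithms for branching programs (Theorem 14).

Both lower bounds are conditional, and they are worst-case over games and evaluation functions. They apply to any program that can tell whether the root is resolved after $t$ iterations, or which action is then played. They do not concern the value of the game, which backward induction computes in linear time.

Note that Korf and Chickering [9] already shorten iterations by not always returning to the root. This variant and the effect of transpositions were studied experimentally in [6]. We know of no earlier superlinear lower bound for implementations of these algorithms, and of no subquadratic bound on trees of arbitrary height. We attach values to states, as in [3, 4]. The version in [5] attaches them to actions and is not covered by our lower bounds.

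Several of our tools come from elsewhere. Fearnley and Savani [7] used circuit iteration to show that the simplex method is hard to predict. Splitting the variables of a satisfiability instance follows Williams [13], and the use of branching programs and of logarithmic savings follows Abboud et al. [1]. Our upper bound adapts the preferred edges of Sleator and Tarjan [11]. We use neither the Exponential Time Hypothesis nor its strong form, whose refutation has recently been announced (see [10]).

## 2 Lower Bound in Perfect Two Player Games

We first recall the games and the algorithms. We then build games that make the search execute a program, and we deduce the lower bound.

### 2.1 Games and Algorithms

**Definition 1.** A game is a finite rooted directed acyclic graph with $N$ states. Each non-terminal state $s$ has a player $\mathrm j(s)\in\{1,2\}$ and a heuristic evaluation $f_\theta(s)$. Each terminal state has a gain $f_{\mathrm b}(s)\in\{-1,0,1\}$ and a terminal evaluation $f_{\mathrm t}(s)$. The *height* is the length of a longest path, and the *branching* is the largest number of children of a state. As in [3], the players need not alternate.

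Each state carries a *label* $(r,c,v)$, and it is *resolved* when $r=1$. A terminal state has label $(1,f_{\mathrm b},f_{\mathrm t})$. Any other state has label $(0,0,f_\theta)$ until it is expanded. The *key* of a label is $(c,v)$ for player 1 and $(-c,-v)$ for player 2. Keys are compared lexicographically. At a state $s$, the algorithms use two operations, based on the keys of $\mathrm j(s)$.

- *Selection* picks the unresolved child of greatest key. Ties go to the child least often selected from $s$.
- *Backup* copies $(c,v)$ from the child of greatest key. Ties go to the child most often selected from $s$. It marks $s$ as resolved if all children are resolved, or if some resolved child is a win for $\mathrm j(s)$.

Remaining ties are broken by a fixed order.

A *visit* to an expanded state selects a child if one is unresolved, visits it, and then backs up. A visit to an unexpanded state expands it and backs it up immediately, as in [4, Algorithm 4]. UBFM then returns, whereas descent continues as for an expanded state unless the state is now resolved. An *iteration* is a visit to the root, and the search stops when the root is resolved.

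The label of a state changes only when that state is visited. It can thus become out of date when one of its children is visited through another parent.

**Example 2.** The bound of $2N$ iterations is tight for UBFM up to an additive constant. Give a root of player 1 the children $u_1,\dots,u_k$, with $f_\theta(u_i)=1$. Give all of them the same single child $y$, with $f_\theta(y)=0$, whose only child is a terminal draw. It takes $k+2$ iterations to expand the root, the $u_i$ and $y$. Only one $u_i$ is then resolved, and each of the others needs one more iteration. The total is $2k+1=2N-5$.

What remains to be understood is the cost of performing the iterations.

**Definition 3.** For a fixed algorithm, the *resolution problem* is the following. Given a game, with evaluations written on $O(\log N)$ bits, and an integer $t\le 2N$, decide whether the root is resolved within $t$ iterations.

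The *circuit iteration problem* is the following. Given a circuit $C:\{0,1\}^k\to\{0,1\}^k$ of size $m\ge k$, a word $\xi\in\{0,1\}^k$ and an integer $T\geq 1$, compute the first bit of $C^T(\xi)$.

Running times refer to a random access machine. Solving circuit iteration in time $T^{1-\delta}m^{O(1)}$ would accelerate every long computation that uses little memory. For example, iterating a counter and a flag would decide satisfiability of circuits with $\ell$ inputs in time $2^{(1-\delta)\ell}m^{O(1)}$. To our knowledge, no such satisfiability algorithm is known, even for branching programs.

### 2.2 Construction

We write $\max(s_1,\dots)$ for a new state of player 1 with the listed children, and $\min(s_1,\dots)$ for a new state of player 2. We write $[a]$ for a new terminal draw with $f_{\mathrm t}=a$. Only one terminal state will not be a draw. Until it is found, $c=0$ everywhere and only the values $v$ matter.

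#### 2.2.1 Streams and Sequences

Let $\mathrm{fix}_a(s)=\min(\max(s,[a]),[a])$, with $f_\theta=a$ on both new non-terminal states. Its value is always $a$. Once these two states are expanded, every visit is passed on to $s$.

For UBFM, let $\mathrm{read}(s)=\max(s)$. For descent, let $\mathrm{read}(s)=\max(s,d)$, where the *decoy* $d=\max([-8])$ has $f_\theta(d)=8$. Suppose that $s$ stays unresolved with $|v(s)|<8$. Then the first visit to $\mathrm{read}(s)$ copies $v(s)$ without visiting $s$, since descent enters the decoy and resolves it. Each later visit is passed on to $s$ and copies its new value.

The state $\mathrm{stream}(a_0,\dots,a_l)$ is the first state of a chain $s_0,\dots,s_l$ with
$$s_i=\mathrm{read}(s_{i+1})\ \ (i<l),\qquad s_l=\max([0]),\qquad f_\theta(s_i)=a_i.$$
After $i\le l$ visits, it is unresolved and has value $a_i$.

The state $\mathrm{seq}_\beta(e_1,\dots,e_l)$ is the root of a balanced binary tree of max states with leaves $e_1,\dots,e_l$, which have no other parent. Each state of this tree, leaves included, has $f_\theta=\beta-i/(10l)$, where $i$ is the least index of a leaf in its subtree. When a leaf is a stream, we write $*$ for this first value.

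**Lemma 4.** Suppose that the $e_i$ stay unresolved. Suppose also that after each visit to $e_i$, either $v(e_i)\ge\beta$ or $v(e_i)\le\beta-1$, and call $e_i$ *finished* in the second case.

As long as some leaf is unfinished, the sequence has the value of the first unfinished leaf. A visit to the sequence either visits this leaf, or expands an inner state and changes no value. Once all leaves are finished, the sequence has value at most $\beta-1$.

*Proof.* Every state of the tree has the largest value of a leaf in its subtree. This holds before its expansion by the choice of $f_\theta$, and backups preserve it. By induction, the leaves after the first unfinished one have never been visited. That leaf therefore has a strictly greater value than all the others, and selection moves towards it. ∎

#### 2.2.2 Instructions

A *program* is a state $\mathrm{seq}_0(e_1,\dots,e_l)$ whose leaves are instructions. The operands $u,u'$ of an instruction are unresolved states whose values always satisfy $1\le|v|<8$. We use three instructions.

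- $\mathrm{Up}(u)=\min\big(\max(u,[\tfrac13]),\ \mathrm{stream}(\tfrac23,-1)\big)$, where the inner max state has $f_\theta=\tfrac13$. It is started when $v(u)<0$, and it *visits $u$ until $v(u)>0$*. Indeed, the first child has value $\tfrac13$ until then, and value at least $1$ afterwards. The next visit then goes to the stream and finishes the instruction.

- $\mathrm{Down}(u,u')=\min(\mathrm{fix}_{1/3}(u),u')$. It is started when $v(u')>0$, and it *visits $u$ until $v(u')<0$*. Indeed, the first child is selected until then, and the backup of the negative value finishes the instruction. We write $\mathrm{Down}(u)$ for $\mathrm{Down}(u,u)$.

- $\mathrm{If}(u,e)=\min(\mathrm{read}(u),e)$, with $f_\theta(\mathrm{read}(u))=0$ and $f_\theta(e)=\tfrac13$. Here $e$ is an Up, a Down or a $\mathrm{fix}_{1/3}$ state. This instruction *executes $e$ if $v(u)>0$, and otherwise finishes*. Indeed, its first selection copies $v(u)$. A negative copy finishes it. A positive copy is at least $1$, while $v(e)\le\tfrac23$, so all later visits go to $e$.

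After a visit, an instruction has a value in $[0,\tfrac23]$ or is finished. By Lemma 4, repeated visits to a program execute its instructions in order.

#### 2.2.3 Evaluating a Circuit in One Visit

Let $(C,\xi,T)$ be an instance of circuit iteration. We make $C$ monotone by representing each wire together with its negation [8]. By inserting gates with one argument, we also arrange that:

- the arguments of AND gates are inputs or OR gates;
- the arguments of OR gates are AND gates;
- the outputs are OR gates.

The result has $2k$ inputs, $2k$ outputs and $M=O(m)$ gates, each with at most two arguments. We number the gates in topological order.

Each input becomes a state $x$, which is a $\mathrm{seq}_{-1}$ of $T+1$ copies of $\mathrm{stream}(*,1,-6)$. Its value is $1$ (true) or lies in $[-1.1,-1]$ (false). The instructions $\mathrm{Up}(x)$ and $\mathrm{Down}(x)$ switch it.

The *clock* $y$ is a $\mathrm{seq}_{-4}$ of $T+1$ copies of
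$$\mathrm{stream}(*,\,2,\,1,\,-1,\,2,\,-2,\,2,\,-6).$$
It is *idle* when its first unfinished stream has not yet been visited. Its value then lies in $[-4.1,-4]$.

The *spine* starts with $p_0=\max(y)$. For $i=1,\dots,M$, let $a,b$ be the states representing the arguments of gate $i$. We represent this gate by
$$g_i=\begin{cases}\min(p_{i-1},a,b)&\text{for an AND gate,}\\ \max(\mathrm{fix}_{-1}(p_{i-1}),a,b)&\text{for an OR gate.}\end{cases}$$
With $\kappa_i=-1$ for an AND gate and $\kappa_i=-3$ for an OR gate, we set
$$q_i=\max\big(p_{i-1},\mathrm{fix}_{\kappa_i}(g_i)\big),\qquad p_i=\min(q_i,y).$$

The spine is *at level* $\lambda$ if $v(p_i)=\lambda$ and $v(q_i)=\max(\lambda,\kappa_i)$ for all $i$. It is *clear* if it is at a level $\lambda\in[-4.1,-4]$, its AND gates have value $\lambda$, and its OR gates have value $\pm1$.

To initialize the spine, compute values for all its states, including those inside the fix gadgets, from the bottom up. Use the initial values of the clock and of the inputs. The resulting values are all at most $-1$, and they describe a clear spine.

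For descent, we take these values as $f_\theta$. For UBFM, we instead give $f_\theta=1$ to every non-terminal state $s$ of the spine, and we begin the program with the instructions $\mathrm{Down}(s)$ in bottom-up order. Each of them expands $s$ and gives it the computed value. In both cases, the spine starts clear, and no later visit stops inside it.

**Lemma 5.** Suppose that the spine is clear and the clock is idle. After the instructions
$$\mathrm{Up}(y),\ \mathrm{Up}(p_M),\ \mathrm{Down}(y),\ \mathrm{Up}(y),\ \mathrm{Down}(p_M,y),\ \mathrm{Up}(y),\ \mathrm{Down}(p_M,y),$$
the spine is clear and the clock is idle again, provided it has a further stream. The inputs are unchanged. Each OR gate has value $1$ if it is true on these inputs, and $-1$ otherwise.

*Proof.* Consider a visit to $p_M$ when $v(y)=2$ and the spine is at a level $\lambda\le1$. At $p_i$ it selects $q_i$, because $v(q_i)\le 1$. From $q_i$ it goes to $g_i$ if $\lambda<\kappa_i$, and directly to $p_{i-1}$ if $\lambda>\kappa_i$.

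Suppose that every gate it enters sends it on to $p_{i-1}$. It then reaches $y$ through $p_0$, and $y$ takes its next value $\lambda'$. The backups give $v(p_0)=\lambda'$, and then $v(q_i)=\max(\lambda',\kappa_i)$ and $v(p_i)=\lambda'$ for each $i$. The spine is thus at level $\lambda'$.

The instructions that visit $y$ directly leave the spine unchanged. They set $v(y)=2$ before each of the three other instructions, which we now examine.

1. The level is at most $-4$, so every gate is entered. An AND gate selects $p_{i-1}$, since its arguments have value at least $-1.1$. An OR gate selects $\mathrm{fix}_{-1}(p_{i-1})$, since its arguments have value at most $-4$. We get $\lambda'=1$. The gates are backed up in topological order and receive $\min(1,v(a),v(b))$ or $\max(-1,v(a),v(b))$. This evaluates the circuit.

2. The level is $1$, so no gate is entered. We get $\lambda'=-2$.

3. The level is $-2$, so exactly the AND gates are entered. Each selects $p_{i-1}$, because $-2<-1.1$. The current stream of the clock finishes, and $\lambda'\in[-4.1,-4]$. Every AND gate receives $\lambda'$, while the OR gates keep their values.

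In each case, the stopping condition of the instruction holds after this single visit to $p_M$. ∎

#### 2.2.4 Proof of the Lower Bound

**Proposition 6.** Fix UBFM or descent. From an instance $(C,\xi,T)$, we can build an integer $t$ and a game of branching at most 3, with $O(m+kT)$ states and height $O(m+\log T)$, in time linear in its size, such that:

- if the first bit of $C^T(\xi)$ is $1$, the root is resolved within $t$ iterations and its only winning action is played;
- otherwise, after $t$ iterations the root is unresolved and the other action is played.

*Proof.* The program $P$ consists of the following steps.

1. Initialize the spine, and apply $\mathrm{Up}(x)$ to each input $x$ that is true for $\xi$.

2. Repeat $T$ times, with fresh instructions: run the seven instructions of Lemma 5, and then run
$$\mathrm{If}(x,\mathrm{Down}(x)),\quad \mathrm{If}(o,\mathrm{Up}(x))$$
for each input $x$ and the corresponding output $o$.

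3. Run $\mathrm{If}(\bar o,W)$, where $\bar o$ is the output representing the negation of the first bit, and $W$ is defined below.

The root is $\max(P,w)$. The state $w$ has $f_\theta(w)=-\tfrac12$, and its only child is a terminal win for player 1 with $f_{\mathrm t}=9$. Let $t$ be the number of states outside $W$. We take $W=\mathrm{fix}_{1/3}(x^*)$, where $x^*$ is built like an input but with at least $t$ streams. Thus $W$ can absorb $t$ visits without finishing. The bounds on size and height follow, since all sequences are balanced.

No stream is visited beyond the end of its list. Hence, before $w$ is visited, the only non-terminal states that become resolved are decoys. Every expanded unresolved state therefore has an unresolved child, and every iteration expands a new state.

In step 2, the outputs are not visited while the inputs are rewritten, so they keep their values. By Lemma 5, the outputs encode $C^i(\xi)$ after round $i$. As long as $P$ has an unfinished instruction, $v(P)\ge-0.1$ and the root selects $P$.

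If the first bit is $1$, the last instruction finishes without visiting $W$, and $v(P)\le-1$. The next iteration expands $w$ and resolves the root. At most $t$ iterations have been used.

Otherwise, the program does not finish within $t$ iterations. The state $w$ is never selected, and $P$ is both the best and the most selected child of the root. ∎

We also use the following theorem of Williams [14]. If, for every $c$, satisfiability of circuits with $\ell$ inputs and $\ell^c$ gates can be decided deterministically in time $2^\ell/\ell^{\omega(1)}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.

**Theorem 7.** Fix UBFM or descent, and let $0<\alpha\le1$. Consider the resolution problem on two-player zero-sum games of branching at most 3 and height at most $N^\alpha$. Running the algorithm solves it in time $O(N^{1+\alpha})$.

1. If it can be solved in time $O(N^{1+\alpha-\varepsilon})$ with $0<\varepsilon\le\alpha$, then circuit iteration can be solved in time $T^{1-\varepsilon/(1+\alpha)}m^{O(1)}$.
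2. If, for $\alpha=1$, it can be solved deterministically in time $N^2/\log^{\omega(1)}N$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.

*Proof.* Let $R=T^{1/(1+\alpha)}$ and $L=\lceil R^\alpha\rceil$. We perform the first $T\bmod L$ steps directly. We then apply Proposition 6 to the circuit $C^L$, iterated $\lfloor T/L\rfloor\le R$ times.

The game has $O(mR)$ states and height $O(mR^\alpha)$. By enlarging $W$, we obtain $N=\Theta(m^{1/\alpha}R)$ and height at most $N^\alpha$. This gives the first claim.

For the second, take $T=2^\ell$ and a polynomial-size circuit that tries one assignment per step and records success in a flag. Then $N^2=2^\ell\ell^{O(1)}$ and $\log N=\Theta(\ell)$, so the theorem of Williams applies. ∎

## 3 Perfect Multiplayer Games

The games of Section 2 have many transpositions. We now consider games with none, and games with a single shared state.

In a zero-sum tree, the backups along a path only clamp a value to an interval. With general payoffs, they can compute an arbitrary lookup table (Lemma 12). On trees, a monotonicity property of best-first selection nevertheless lets us skip most of the backups. With one shared state, these tables give a lower bound instead.

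### 3.1 Definition

With $n\ge2$ players, gains and evaluations are vectors with $n$ coordinates. The key of a label for player $j$ is $(c_j,v_j)$ in the first generalization of [3], and $(rc_j,c_j,v_j)$ in the second. In the first generalization, an unresolved state keeps $c=0$.

In both, a backup resolves $s$ exactly when all its children are resolved, or when some resolved child is a win for $\mathrm j(s)$ with the largest terminal evaluation of that player. This largest evaluation is given to the algorithm. The rest of Section 2.1 is unchanged, which defines two versions of $\mathrm{UBFM}^n$ and two of $\mathrm{descent}^n$.

The completeness theorems of [3] assume that $f_{\mathrm t}$ is *tie-breaking*. This holds in particular when any two terminal states either have the same gain and evaluation, or have evaluations that differ in every coordinate.

Replacing each gain and each evaluation $a$ by $(a,-a,\dots,-a)$ in Proposition 6 gives such a game and leaves the search unchanged. Theorem 7 thus also holds for the four multiplayer algorithms.

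### 3.2 Games without Transposition

Assume that the game is a tree, and that $n$ and the branching are bounded by constants. Fix any of the six algorithms. In this section, $N$ is the number of states generated so far, and generating or evaluating a state takes unit time.

In a tree, an expanded unresolved state always has an unresolved child. Every iteration therefore expands a state, and there are at most $N$ iterations.

#### 3.2.1 Critical States

Let $\mathrm{key}_s(x)$ be the key of the label $x$ for the player $\mathrm j(s)$. For an expanded unresolved state $s$, we define:

- $\pi(s)$, the child that the next visit will select;
- $\varphi(s)$, the greatest key of another unresolved child;
- $\rho(s)$, the greatest key of a resolved child;
- $z(s)$, the unresolved label that $s$ receives when it is backed up from its best resolved child, if it has one.

An empty maximum is $-\infty$. We freeze these quantities when $s$ becomes resolved. We say that $s$ *captures* the label $x$ if $\mathrm{key}_s(x)<\rho(s)$.

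**Lemma 8.** The key $\varphi(s)$ never increases, and $\rho(s)$ never decreases. The pairs $(\rho(s),z(s))$ are created or changed $O(N)$ times in total.

*Proof.* A visit to $s$ changes only one child, namely $\pi(s)$. The other unresolved children have keys at most $\varphi(s)$, so the new second greatest key is at most $\varphi(s)$. The labels and selection counts of resolved children never change. Hence $(\rho(s),z(s))$ changes only when a child becomes resolved, and $\rho(s)$ cannot decrease. ∎

Let $\nu(s)$ be the number of visits to $s$, including the current one. Consider a previously expanded state $s$ on the path of an iteration. Let $s'$ be its selected child, and let $x$ be the new label of $s'$. We call $s$ *critical* in this iteration if one of the following holds:

- (a) $s$ is the root, or $s'$ has just become resolved;
- (b) $\lfloor\log_2\nu(s')\rfloor<\lfloor\log_2\nu(s)\rfloor$;
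- (c) $\mathrm{key}_s(x)\le\varphi(s)$.

**Lemma 9.** If $s$ is not critical, it stays unresolved, and $\pi(s),\varphi(s),\rho(s),z(s)$ are unchanged. Its new label is $z(s)$ if it captures $x$, and $x$ otherwise. Moreover, states are critical $O(N\log N)$ times in total.

*Proof.* If (b) fails, then $\nu(s')>\nu(s)/2$. Thus $s'$ has been selected more often than each of its siblings. It wins all ties in the backup and loses all ties in the selection.

If (a) and (c) also fail, then $s'$ is still strictly the best unresolved child, and the resolved children are unchanged. This proves the assertions about non-critical states.

Case (a) occurs $O(N)$ times. Case (b) occurs at most $\log_2N$ times per iteration, since $\nu$ does not increase down a path.

Suppose that only (c) holds. Then $\pi(s)$ becomes a sibling $s''$ with $\nu(s'')<\nu(s')$. At the next visit to $s$, we have $\nu(s'')\le\nu(s')$, hence $\nu(s'')\le\nu(s)/2$, and (b) holds. So every such occurrence, except possibly the last one at each state, can be charged to a distinct occurrence of (b). ∎

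#### 3.2.2 Links

Between two critical states, a label may still be captured many times. When $z(p)$ is defined, let $\mathrm{next}(p)$ be the nearest proper ancestor of $p$ that captures $z(p)$, if there is one. The *links* $(p,\mathrm{next}(p))$ form a forest.

We *store* only some of the links, at most one entering each state. The stored links thus form disjoint chains. To *expose* $p$ is to store every link on the path from $p$ to its root in this forest, discarding the other stored links that enter the same states.

Suppose that $(\rho(q),z(q))$ is created or changed. By Lemma 8, the links entering $q$ remain valid. The only links that can vanish are:

- the link leaving $q$;
- the links $(p,p')$ such that $q$ lies strictly between $p$ and $p'$ and now captures $z(p)$.

Every new link enters or leaves $q$. After such a change, we discard the stored links of these two kinds, and we expose $\mathrm{next}(q)$ if it exists.

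**Lemma 10.** During $U$ such changes and $Q$ further exposures, a link is stored $O((U+Q)\log N)$ times in total.

*Proof.* Let $|p|$ be the size of the subtree of $p$ in the forest of links. Let $\mu(p')$ be $1$ plus the sum of $|p|$ over the links $(p,p')$ that are not stored. We use the potential
$$\Phi=\sum_p\log_2\mu(p),$$
which is nonnegative and initially zero.

Storing $(p,p')$ changes $\mu(p')$ from at least $|p|$ to $|p'|-|p|$. With $R=|p'|/|p|$, the potential changes by at most
$$\log_2(R-1)\le2\log_2R-2.$$
The ratios along a path have product at most $N$. An exposure that stores $k$ links therefore changes $\Phi$ by at most $2\log_2N-2k$.

We analyze a change at $q$ in four steps.

1. Delete the links of the two kinds above. No $\mu$ increases.
2. Add the new links entering $q$, which is now a root. Only $\mu(q)$ increases.
3. Expose $\mathrm{next}(q)$. Its path does not contain $q$, so it is the same as in the final forest.
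4. Add the link leaving $q$, without storing it. Only $\mu(\mathrm{next}(q))$ increases, since all links above that state are stored.

Steps 2 and 4 add at most $2\log_2N$ to $\Phi$. Summing over all operations proves the lemma. ∎

#### 3.2.3 Proof of the Upper Bound

**Theorem 11.** On trees, with bounded branching and a fixed number of players, each of the six algorithms has a deterministic implementation with total time $N\log^{O(1)}N$. This implementation expands the same states in the same order. After each iteration, it knows the label of the root and the action to play.

*Proof.* We use three standard data structures. Each takes polylogarithmic amortized time per operation and per reported item.

- A dynamic tree [11] holds the search tree. It supports adding a leaf, incrementing $\nu$ along a path, reading $\nu$, changing $\rho$ or $\varphi$ at a state, and finding the ancestor at a given depth. It also returns, for each player, the maxima of $\rho$ and of $\varphi$ over that player's states on a path. By binary search, we can find the nearest ancestor that captures a given label, that satisfies (c) for this label, or that satisfies (b). We can also test ancestry and compare states in preorder.

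- Balanced trees with split and join hold the paths formed by the pointers $\pi$, and the chains of stored links. To expose a state, we jump to the top of its chain, compute $\mathrm{next}$ there, split and join, and repeat. This takes polylogarithmic time per call and per newly stored link.

- For each player, a dynamic three-dimensional range tree [12] holds the stored links $(p,p')$. The coordinates are the preorder position of $p$, the depth of $p'$, and that player's key of $z(p)$. Adding leaves preserves the relative preorder, and the descendants of $q$ form an interval. One range query thus reports the stored links that pass over $q$ and must be discarded after a change at $q$.

For every expanded unresolved state $s$, we record the current labels of all its children other than $\pi(s)$.

An iteration jumps to the end of the $\pi$-path of the root and increments $\nu$ along this path. From there it runs the original algorithm, which visits only previously unexpanded states, and it inserts the new states into the structures. It then moves up from one critical state to the next.

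At a critical state, we know the new label of the selected child, and we record it. We perform the backup directly, recompute $\pi,\varphi,\rho,z$, and update the structures. Since $\pi$ changes only at critical states, the recorded labels remain correct.

It remains to explain the move upwards. Given a state $s$ and its new label $x$, we need the nearest critical ancestor and the new label of its selected child. If $x$ is resolved, this ancestor is the parent of $s$.

Otherwise, we find the first proper ancestor $p_1$ that captures $x$, and we expose it. Let $p_1,\dots,p_l$ be its path of links, which is empty if there is no such ancestor. By Lemma 9, until the first critical state, the label travelling upwards is $x$ up to $p_1$, then $z(p_1)$ up to $p_2$, and so on.

We mark a stored link $(p,p')$ as *checked* once we have verified that
$$\mathrm{key}_u(z(p))>\varphi(u)$$
for every proper ancestor $u$ of $p$ up to and including $p'$. By Lemma 8, this remains true as long as the link is stored. The balanced trees keep track of the unchecked links.

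We look for the first occurrence of (c) between $s$ and $p_1$, then in the unchecked links above $p_1$ in order, and finally above $p_l$. We mark the links that pass the test, and we stop at the first occurrence. Comparing it with the root and with the first occurrence of (b) gives the nearest critical ancestor. A search by depth in the chain gives the label that enters it.

By Lemmas 8 and 9, there are $O(N)$ changes and $O(N\log N)$ moves upwards. By Lemma 10, a link is stored $O(N\log^2N)$ times. Each time, it is marked and discarded at most once. Apart from this, each move and each change uses a constant number of operations of polylogarithmic cost. ∎

### 3.3 Games with One Transposition

We now allow one state $y$ to have several parents. A *line* is a path in which each state has one further child, which is either $y$ or a new terminal draw. The backups along a line transform the vector that enters it from below.

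#### 3.3.1 Tables and Tests

**Lemma 12.** Let $i\ne i'$ be two players and let $\Lambda$ be a positive integer. Let $I_1<\dots<I_q$ be disjoint closed intervals with integer endpoints, and let $\tau_1,\dots,\tau_q>\max I_q+\tfrac12$.

There is a line of $2q$ states, called a *table*, whose further children are all terminal, with the following property. Any vector $x$ with $x_i\in I_a$ and $x_{i'}\ge-\Lambda$ is transformed into the vector $z^a$ given by
$$z^a_i=\tau_a,\qquad z^a_{i'}=-\Lambda-2a+1,$$
and $0$ in the other coordinates.

*Proof.* For $a=1,\dots,q$, from the bottom up, we place two states. The first belongs to $i$. Its terminal child has coordinate $i$ equal to $\max I_a+\tfrac12$, coordinate $i'$ equal to $-\Lambda-2a$, and $0$ elsewhere. The second belongs to $i'$, and its terminal child has value $z^a$.

Let $x_i\in I_a$. The vector $x$ wins both comparisons in each pair before the $a$-th. In the $a$-th pair, it is replaced by the first terminal vector, which is in turn replaced by $z^a$. Then $z^a$ wins both comparisons in each later pair. ∎

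A *branching program* is an acyclic graph with a start node and two sinks, accepting and rejecting. Each node other than the sinks reads a Boolean variable and has one successor for each value. We assume that the start node is not a sink. Fix such a program with $m$ nodes, and an integer $B$.

A *code* consists of a coordinate and at most $m+1$ disjoint intervals with integer endpoints, each standing for a node. A vector *holds* a node if its entry in that coordinate lies in an interval standing for this node.

Suppose that $v(y)=Y\in\{1,\dots,B\}^n$. The *test* $(\sigma,j,a,\sigma')$, with $1\le a\le B$, is the following operation: if the node held is $\sigma$ and $Y_j\ge a$, replace it by $\sigma'$. In that case we say that the test *fires*.

We realize a test by a line of $O(m)$ states. In each table, $\Lambda$ bounds $B+1$ and the absolute values of all numbers used below it.

1. One table, with $\tau$ equal to $\Lambda$ plus the number of the node, reduces the code to one point per node.
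2. One or two tables move the code to negative points of coordinate $j$, using the output $z^a_{i'}$.
3. One table with $i=j$ moves the code to negative points of another coordinate $j'$. It uses $\tau=a-\tfrac12$ for the node $\sigma$, and $\tau=B+1$ for the other nodes.
4. The last state belongs to player $j$ and has $y$ as its further child.

The last state takes the value $Y$ exactly when the test fires, and otherwise passes its vector on. We therefore add to the code on coordinate $j'$ the interval $[1,B]$, standing for $\sigma'$. Each test increases $\Lambda$ by $O(m)$.

#### 3.3.2 Proof of the Lower Bound

**Proposition 13.** Fix $n\ge2$ and one of the four multiplayer algorithms. From a branching program with $m$ nodes and $(2n-1)k$ variables, we can build an integer $t$ and an $n$-player game with $O(m^22^{nk})$ states, in time linear in its size, such that:

- the branching is at most 2, $f_{\mathrm t}$ is tie-breaking, and only one state has several parents;
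- the root is resolved within $t$ iterations if and only if the program accepts some input, and exactly in this case the winning action is played.

*Proof.* Let $B=2^k$. We identify the assignments of the first $nk$ variables with the vectors $Y\in\{1,\dots,B\}^n$.

The bottom state of the line belongs to player 1. Its children are $y$ and a terminal draw of value $(B+1,\dots,B+1)$. Its backup always gives the latter vector, which we take to hold the start node.

Above it, we place the following tests for each assignment of the last $(n-1)k$ variables. We go through the non-sink nodes $\sigma$ in topological order.

- If $\sigma$ reads a bit of $Y_j$, we place the tests $(\sigma,j,a,\sigma_a)$ for $a=B,\dots,1$, where $\sigma_a$ is the successor of $\sigma$ when $Y_j=a$.
- Otherwise, we place the test $(\sigma,1,1,\sigma')$, where $\sigma'$ is the successor given by the assignment.

After these nodes, we place the test $(\text{reject},1,1,\text{start})$.

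Each such block runs the program on one input, and no test leaves the accepting node. Hence the line ends by holding the accepting node if and only if $Y$ extends to an accepted input. There are $O(m2^{nk})$ tests.

A constant number of final tables set coordinate 1 to $1$ for the accepting node and to $3$ for the other nodes. The root belongs to player 1. Its children are the top of the line and a state $w$ with $f_\theta(w)=(2,\dots,2)$. The only child of $w$ is a terminal win for player 1, with the largest terminal evaluation.

Let $K$ be an integer exceeding the absolute values of all numbers used in the line, and put $Y^0=(-K,\dots,-K)$. On the line, let $f_\theta$ be the values that the backups give when $v(y)=Y^0$. No test fires in that case. Let $t$ be the number of states of the line plus $2B^n+2$. The shared state is
$$y=\mathrm{stream}(Y^0,Y^1,Y^0,Y^2,\dots,Y^0,Y^{B^n},Y^0,Y^0,\dots),$$
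with $t+1$ entries, where $Y^1,\dots,Y^{B^n}$ enumerate $\{1,\dots,B\}^n$. In the decoys, $\pm8$ is replaced by $\pm(K+1)$ in every coordinate.

UBFM first expands the root and the line, without changing any value. Descent expands them during its first iteration. The iterations that reach $y$ are of two kinds.

When $v(y)=Y^0$, the iteration follows the whole line and enters $y$ at the bottom. If the next value of $y$ is some $Y^i$ with $i\ge1$, the backups execute all the tests on it. If the accepting node is reached, the next iteration expands $w$ and resolves the root.

Otherwise, the next iteration follows the line down to the highest test that fired, and enters $y$ there. The value of $y$ returns to $Y^0$. The last state of that test now copies the stored vector of its other child, which holds the non-accepting node $\sigma$ of the test. No higher test fires, so the root still prefers the line.

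Thus, within $t$ iterations, $w$ is expanded if and only if some $Y^i$ extends to an accepted input.

Finally, all evaluations can be taken to be multiples of $\tfrac12$, and all the comparisons above are strict. We add $i/(4N)$ to every coordinate of the $i$-th terminal evaluation. This changes no comparison and makes $f_{\mathrm t}$ tie-breaking. ∎

**Theorem 14.** Fix $n\ge2$, one of the four multiplayer algorithms, and $0<\varepsilon\le\tfrac12$. Consider $n$-player games of branching at most 2, with a tie-breaking terminal evaluation, in which only one state has several parents. If the resolution problem on these games can be solved in time $O(N^{2-1/n-\varepsilon})$, then satisfiability of branching programs with $\ell$ variables and $m$ nodes can be decided in time $2^{(1-\varepsilon/2)\ell}m^{O(1)}$.

*Proof.* We add a constant number of unused variables so that $\ell=(2n-1)k$, and we apply Proposition 13. The running time is $2^{\ell-\varepsilon nk}m^{O(1)}$, and $nk\ge\ell/2$. ∎

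## References

[1] Amir Abboud, Thomas Dueholm Hansen, Virginia Vassilevska Williams, and Ryan Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In *STOC*, 2016.

[2] Quentin Cohen-Solal. Learning to play two-player perfect-information games without knowledge. arXiv:2008.01188, 2020.

[3] Quentin Cohen-Solal. Completeness of unbounded best-first game algorithms. arXiv:2109.09468, 2021.

[4] Quentin Cohen-Solal. Completeness of unbounded best-first minimax and descent minimax. arXiv:2603.24572, 2026.

[5] Quentin Cohen-Solal. Study and improvement of search algorithms in multi-player perfect-information games. arXiv:2604.17378, 2026.

[6] Quentin Cohen-Solal and Tristan Cazenave. On some improvements to unbounded minimax. arXiv:2505.04525, 2025.

[7] John Fearnley and Rahul Savani. The complexity of the simplex method. In *STOC*, 2015.

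[8] Leslie M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2):25–29, 1977.

[9] Richard E. Korf and David Maxwell Chickering. Best-first minimax search. *Artificial Intelligence*, 84(1–2):299–337, 1996.

[10] MIT Hardness Group, Josh Brunner, Erik D. Demaine, Fabian Frei, Timothy Gomez, Markus Hecher, Jeffery Li, and Jayson Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[11] Daniel D. Sleator and Robert E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[12] Dan E. Willard and George S. Lueker. Adding range restriction capability to dynamic data structures. *Journal of the ACM*, 32(3):597–617, 1985.

[13] Ryan Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3):357–365, 2005.

[14] Ryan Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM Journal on Computing*, 42(3):1218–1244, 2013.
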